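\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Short Proof of the Communication Lower Bound\\ for Smooth Distributed Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the lower bound of Arjevani and Shamir on the number of communication rounds needed to minimize an average of related smooth convex functions. We write the hard objective as a finite sum of squares. Its minimizer can then be read off, and a single use of the Cauchy--Schwarz inequality covers both the strongly convex and the convex case. The proof gives the stated constants in the first case and a better constant in the second.
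\end{abstract}

\section{Introduction}

Suppose that each of $m$ machines holds a convex function $F_j:\reals^d\to\reals$, and that together they wish to solve
\begin{equation}\label{eq:problem}
\min_{\bw\in\reals^d}F(\bw),\qquad F(\bw)=\frac1m\sum_{j=1}^m F_j(\bw).
\end{equation}
Local computation is free, and the cost of an algorithm is the number of times the machines communicate. The main theorem of Arjevani and Shamir \cite[Theorem 1]{AS} bounds this cost from below for smooth, $\lambda$-strongly convex quadratics whose coefficients differ by at most $\delta$. For a broad class of algorithms, accuracy $\epsilon$ takes on the order of $\sqrt{\delta/\lambda}\log(1/\epsilon)$ rounds when $\lambda>0$, and $\sqrt{\delta/\epsilon}$ rounds when $\lambda=0$.

The original proof shows that each round uncovers at most one coordinate, and then estimates the error caused by the missing coordinates. For $\lambda>0$, it solves a second-order recurrence in $\ell^2$, applies strong convexity to the tail of the solution, and controls the effect of truncating to $\reals^d$. For $\lambda=0$, it refers to a separate computation of Nesterov \cite{Nes}.

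In this paper, we keep the first step and replace the whole error analysis. Up to scaling and an additive constant, our objective is
\[
\sum_{k=1}^d (w_k-qw_{k-1})^2,
\]
where $q\in(0,1)$ and $w_0>0$ are fixed. Any output produced too early has a zero coordinate, which determines the value of one weighted sum of the terms $w_k-qw_{k-1}$. Cauchy--Schwarz turns this into an error bound. This has the following consequences:
\begin{itemize}[leftmargin=*]
\item There are no optimality equations to solve or verify, no tail sums and no truncation. No other lower bound is invoked.
\item One inequality proves both halves of the theorem. It contains a geometric sum, which we bound by $1/(1-q)$ when $\lambda>0$, and by its number of terms when $\lambda=0$.
\item Nothing is lost in the constants. For $\lambda=0$, the factor $3/32$ of \cite{AS} improves to $1/8$.
\end{itemize}

\subsection*{Related Work}

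The model, the theorem, and the idea of dealing alternate links of a chain to two groups of machines are due to Arjevani and Shamir \cite{AS}. Our Lemma~\ref{lem:progress} is their progress lemma, reproved without a case analysis. They also obtain a convex bound from a slightly strongly convex instance, in their theorem on non-smooth functions. Tridiagonal hard quadratics are classical \cite[Section 2.1]{Nes}. Variants of the distributed bound have been given for other measures of heterogeneity \cite{WPS} and for networks \cite{TSCG}.

The closest constructions to ours avoid $\ell^2$ by adjusting the last diagonal entry of the Hessian, so that the minimizer in $\reals^d$ is exactly geometric. This device appears in finite-sum lower bounds \cite{LZ,WS}, and in strongly convex lower bounds under similarity \cite{LHYZ,Wang}. Our average objective is that same quadratic, written through its bidiagonal factorization. At $q=1$ it becomes a path quadratic with a constant minimizer, as in \cite{CDHS}, and our estimate becomes the standard Poincar\'e inequality along a path. On a single machine, Drori and Taylor \cite{DT} treat both convexity regimes with one family of functions having geometric or constant minimizers. Their functions are built by convex interpolation and are not quadratic. What we contribute is the analysis through the factored form, which is accurate enough as $q\to1$ to give the entire theorem at once.

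\section{Notation and Framework}

We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\log$ for the natural logarithm. Let $\be_1,\dots,\be_d$ be the standard basis, and let
\[
E_0=\{\mathbf 0\},\qquad E_k=\operatorname{span}\{\be_1,\dots,\be_k\}.
\]
A quadratic is $L$-smooth and $\lambda$-strongly convex when the eigenvalues of its Hessian lie in $[\lambda,L]$. In particular, $\lambda=0$ asks only for convexity. Similarity is measured as in \cite{AS}.

\begin{definition}
Quadratics $F_j(\bw)=\bw^\top A_j\bw+\bb_j^\top\bw+c_j$ are \emph{$\delta$-related} if $\norm{A_i-A_j}$, $\norm{\bb_i-\bb_j}$ and $|c_i-c_j|$ are at most $\delta$ for all $i,j$.
\end{definition}

An algorithm alternates between local computation and communication rounds. It may compute before the first round and after the last one, and a designated machine then returns a point $\hat\bw$.

\section{The Lower Bound Under a Structural Assumption}

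The theorem concerns the following class of algorithms, introduced in \cite{AS}.

\begin{assumption}\label{as:span}
Machine $j$ has a set $W_j\subset\reals^d$, equal to $\{\mathbf 0\}$ at the start. During local computation, it adds finitely many points to $W_j$, one at a time. A point $\bw$ may be added if, for some $\gamma,\nu\ge0$ with $\gamma+\nu>0$, the vector $\gamma\bw+\nu\nabla F_j(\bw)$ is a linear combination of vectors of the form
\begin{equation}\label{eq:generators}
\bw',\qquad \nabla F_j(\bw'),\qquad (\nabla^2F_j(\bw')+D)\bw'',\qquad (\nabla^2F_j(\bw')+D)^{-1}\bw''.
\end{equation}
Here $\bw',\bw''\in W_j$, the matrix $D$ is diagonal, and only Hessians and inverses that exist are used. A communication round replaces every $W_j$ by $\bigcup_iW_i$. The output lies in the span of the designated machine's set.
\end{assumption}

Gradient steps, local Newton steps and exact local minimization are all allowed.

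\begin{theorem}\label{thm:main}
Let $m$ be even, $\lambda\in[0,1)$, $\delta\in(0,1)$ and $\epsilon>0$. For all sufficiently large $d$, there are $m$ quadratics on $\reals^d$ that are $1$-smooth, $\lambda$-strongly convex and $\delta$-related, and whose average $F$ has a unique minimizer $\bw^*$, with the following property. If an algorithm obeying Assumption~\ref{as:span} achieves $F(\hat\bw)-F(\bw^*)\le\epsilon$ with $T$ rounds, then
\begin{align}
T&\ge\frac14\left(\sqrt{1+\delta\Big(\frac1\lambda-1\Big)}-1\right)\log\left(\frac{\lambda\norm{\bw^*}^2}{4\epsilon}\right)-\frac12
&&\text{if }\lambda>0,\label{eq:sc}\\
T&\ge\sqrt{\frac{\delta}{8\epsilon}}\,\norm{\bw^*}-2
&&\text{if }\lambda=0.\label{eq:cvx}
\end{align}
For $\lambda>0$, the functions depend only on $\lambda,\delta,d$, and $\bw^*=(q,q^2,\dots,q^d)$ for some $q=q(\lambda,\delta)\in(0,1)$. For $\lambda=0$, we have $\norm{\bw^*}=1$.
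\end{theorem}

Since $1/8>3/32$, this contains \cite[Theorem 1]{AS}. We make three comments on the comparison.
\begin{itemize}[leftmargin=*]
\item As in the original proof, the dimension grows as $\epsilon$ shrinks. This is unavoidable, because conjugate gradients solves a quadratic problem in $d$ steps. For $\lambda>0$, our instance in $\reals^d$ serves every $\epsilon$ for which the right side of \eqref{eq:sc} is at most $d-1$.
\item The additive term $-\frac12$ in \eqref{eq:sc} is the one stated in \cite{AS}. The computation in the appendix there ends with $-1$.
\item Our local Hessians are positive definite even when $\lambda=0$. This matters because Assumption~\ref{as:span} permits $\gamma=0$, which lets a machine add any vector in the kernel of its Hessian. In the instance of \cite{AS} with $\lambda=0$, each $\be_k+\be_{k+1}$ lies in one of the two kernels, and together with $\be_1$ these vectors span $\reals^d$. That instance therefore needs an extra rule for choosing among local solutions, while ours does not.
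\end{itemize}

The complete proof is in Appendix~\ref{app:proof}, and uses the following functions. Fix $0<\mu<L$, an integer $d\ge2$ and a scale $r\in(0,2]$. Put
\begin{equation}\label{eq:params}
q=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu},\quad
\beta=\frac{(\sqrt L+\sqrt\mu)^2}{4},
\qquad\text{so that}\quad \beta(1-q)^2=\mu,\quad \beta(1+q)^2=L.
\end{equation}
Define the \emph{links}
\[
\ell_0(\bw)=2rw_1,\qquad \ell_k(\bw)=2w_kw_{k+1}\quad(1\le k<d),\qquad \ell_d(\bw)=qw_d^2,
\]
and give machine $j$ the links whose index has the same parity as $j$:
\begin{equation}\label{eq:local}
F_j(\bw)=\frac\beta2\Big((1+q^2)\norm{\bw}^2-2q\sum_{k\equiv j\ (\mathrm{mod}\ 2)}\ell_k(\bw)\Big).
\end{equation}
No machine holds two consecutive links, so none can advance along the chain alone. The two end links are chosen to complete the squares in the average.

\section{Summary and Open Questions}

We derived both smooth lower bounds of \cite{AS} from one sum-of-squares identity and one use of Cauchy--Schwarz. We have not treated the separate theorems of that paper on non-smooth functions and on one-round protocols. Like the original argument, ours needs Assumption~\ref{as:span}, since the hard functions are described by a few numbers that an unrestricted machine could simply transmit. A natural question is whether a comparably short argument gives multi-round bounds when only the length of the messages is restricted.

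\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We first check that the functions \eqref{eq:local} are admissible. The quadratic links of one machine involve disjoint sets of coordinates, so their sum is at most $\norm{\bw}^2$ in absolute value. Hence the eigenvalues of each local Hessian lie between $\beta(1+q^2-2q)=\mu$ and $\beta(1+q^2+2q)=L$, and any two of these Hessians differ by at most $L-\mu$ in norm. The linear coefficients differ by at most $2\beta qr\le4\beta q=L-\mu$, and the constant terms vanish. So the functions are $L$-smooth, $\mu$-strongly convex and $(L-\mu)$-related.

\begin{lemma}\label{lem:progress}
Under Assumption~\ref{as:span}, an output produced after $T\le d-2$ rounds lies in $E_{T+1}$.
\end{lemma}

\begin{proof}
We claim that if $0\le k<d$ and machine $j$ lacks $\ell_k$, then local computation preserves the inclusion $W_j\subseteq E_k$. Write $\nabla F_j(\bw)=H\bw+\bb$. Since $\ell_k$ is absent, $HE_k\subseteq E_k$ and $\bb\in E_k$. Diagonal matrices also preserve $E_k$, and so does the inverse of any invertible matrix that preserves it. Thus all the vectors in \eqref{eq:generators} lie in $E_k$, and a new point satisfies $(\gamma I+\nu H)\bw\in E_k$. The matrix $\gamma I+\nu H$ is positive definite and preserves $E_k$, so $\bw\in E_k$. This proves the claim.

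Now suppose that all sets lie in $E_t$ just after round $t\le d-2$, as they do at the start with $t=0$. Every machine lacks $\ell_t$ or $\ell_{t+1}$. By the claim, all sets stay in $E_{t+1}$ during the local computation that follows, and so does their union. Induction on $t$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:error}
Let $s=\sum_{k=0}^{d-1}q^{2k}$. The unique minimizer of $F$ is $\bw^*=r(q,q^2,\dots,q^d)$. For $0\le T\le d-2$ and every $\bw\in E_{T+1}$,
\begin{equation}\label{eq:error}
F(\bw)-F(\bw^*)\ \ge\ \frac{\beta\,q^{2T+2}}{2s^2}\norm{\bw^*}^2.
\end{equation}
\end{lemma}

\begin{proof}
Set $w_0=r$. Each link is held by half of the machines, so
\[
F(\bw)=\frac\beta2\Big((1+q^2)\norm{\bw}^2-2q\sum_{k=1}^dw_{k-1}w_k-q^2w_d^2\Big)
=\frac\beta2\sum_{k=1}^d(w_k-qw_{k-1})^2-\frac{\beta q^2r^2}{2}.
\]
The squares all vanish exactly at the stated point $\bw^*$. Let $n=T+2$. If $\bw\in E_{T+1}$, then $w_n=0$, so telescoping and Cauchy--Schwarz give
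\[
r^2q^{2n}=(w_n-q^nw_0)^2=\Big(\sum_{k=1}^nq^{n-k}(w_k-qw_{k-1})\Big)^2
\le s\cdot\frac2\beta\big(F(\bw)-F(\bw^*)\big).
\]
Substituting $r^2q^2=\norm{\bw^*}^2/s$ yields \eqref{eq:error}.
\end{proof}

By the two lemmas, \eqref{eq:error} holds for any output produced after $T\le d-2$ rounds. It remains to choose the parameters.

\paragraph{The case $\lambda>0$.}
Take $\mu=\lambda$, $L=\lambda+\delta(1-\lambda)$ and $r=1$. Then $L\le1$ and $L-\mu\le\delta$, as required. Since $\norm{\bw^*}$ is bounded uniformly in $d$, the right side of \eqref{eq:sc} is at most $d-1$ for all large $d$. We may therefore assume $T\le d-2$.

From $s\le1/(1-q)$ and \eqref{eq:params} we get $\beta/s^2\ge\lambda$. Write $1/q=1+x$, where $x=2/(\sqrt{L/\lambda}-1)$. Using $1+x\le e^x$ and $(1+x)^2\le2+2x+x^2\le2e^x$ in \eqref{eq:error}, we obtain
\[
\epsilon\ \ge\ \frac{\lambda\norm{\bw^*}^2}{2(1+x)^{2T+2}}\ \ge\ \frac{\lambda\norm{\bw^*}^2}{4}\,e^{-(2T+1)x}.
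\]
Hence $T\ge\frac1{2x}\log\big(\lambda\norm{\bw^*}^2/(4\epsilon)\big)-\frac12$, which is \eqref{eq:sc}.

\paragraph{The case $\lambda=0$.}
We may assume $\sqrt{\delta/(8\epsilon)}>2$, since otherwise \eqref{eq:cvx} holds for any instance with $\norm{\bw^*}=1$. Let $d\ge2$ be the largest integer strictly below $\sqrt{\delta/(8\epsilon)}$, and take $L=\delta$. Since $q\to1$ as $\mu\to0$, we can fix $\mu\in(0,\delta)$ such that
\[
q\ge\frac12\qquad\text{and}\qquad\frac{\delta q^{2d}}{8d^2}>\epsilon.
\]
Take $r=1/(q\sqrt s)\le2$, so that $\norm{\bw^*}=1$. If $T$ violates \eqref{eq:cvx}, then $T\le d-2$. As $\beta\ge\delta/4$ and $s\le d$, inequality \eqref{eq:error} then shows that the error is at least $\delta q^{2d}/(8d^2)>\epsilon$. This proves \eqref{eq:cvx} in dimension $d$.

For any larger dimension, add $\frac\mu2w_k^2$ to every $F_j$ for each extra coordinate $k$. Admissibility and Lemma~\ref{lem:progress} are unaffected, and both $\hat\bw$ and $\bw^*$ vanish on the extra coordinates. \qed

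\subsection{Prescribing the Norm of the Minimizer}

Although Theorem~\ref{thm:main} does not need it, bounds \eqref{eq:sc} and \eqref{eq:cvx} also hold with $\norm{\bw^*}$ equal to any given $R>0$, if the instance may depend on $\epsilon$ and on which machine is designated.

Replace the linear term of every $F_j$ by the average linear term $-\beta qrw_1$. This leaves $F$ unchanged and makes the functions $(L-\mu)$-related for every $r>0$, so we can take $r=R/(q\sqrt s)$. The claim in the proof of Lemma~\ref{lem:progress} still holds for $k\ge1$. Starting the induction from $E_1$ shows that all sets lie in $E_{t+1}$ just after round $t\le d-2$.

Assume that the desired bound is positive, let $T$ be the largest integer strictly below it, and take $d=T+2$. Swap the two local functions if necessary, so that the designated machine lacks $\ell_{T+1}$. Its output after at most $T$ rounds then lies in $E_{T+1}$, and so satisfies \eqref{eq:error}. The two computations above, with $\norm{\bw^*}=R$, show that the error exceeds $\epsilon$.

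\end{document}
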